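# A cube-root threshold for particle filters with clipped weights and frequent scalar observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clipping the $N_c$ largest of the $N$ weights of a particle filter guards against sharp likelihoods, and for a fixed model it preserves convergence when $N_c/N\to0$. We ask what clipping does when the observations are many and individually weak. We study the Euler scheme of a diffusion with Gaussian prior, bounded drift and constant diffusion matrix. One diffusive coordinate is observed $T$ times over a unit interval, in Gaussian noise of variance $T$. Multinomial resampling is applied at every step, $N$ grows superlinearly but at most polynomially with $T$, and $N_c/N\to0$. We prove that the filter converges uniformly over the interval if, and only if, $N_c/N=o(T^{-1/3})$. Far above this threshold, the observed marginal of the particle cloud collapses to a point at an early step, although the weights are nearly uniform. It follows that a clipping rule is safe at all these observation rates exactly when $N_c=O(N^{2/3})$.**

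## I. Introduction

A particle filter (PF) represents the posterior distribution of a hidden state by $N$ weighted samples [1], [2]. When the likelihood is sharp, a few samples take nearly all the weight. Nonlinear importance sampling [3] counters this by lowering the $N_c$ largest weights to the value of the $N_c$-th one. Míguez and Koblents [4] inserted this operation into the sequential importance resampling (SIR) filter. They proved that the resulting algorithm, ClipSIR, converges when $N_c/N\to0$, for a fixed model with bounded positive likelihoods and a fixed number of observations.

Later work gave near-optimal almost sure rates for a single clipped importance sampling step with $N_c\le\sqrt N$ [5] and compared clipping rules [6]. Related transformations are truncation [7] and Pareto smoothing [8], which has also been explored within sequential Monte Carlo [9].

A filter, however, clips at every step, including the steps at which the likelihood is almost flat. Every step is of this kind when a continuous-time system is sampled at a high rate. Chopin *et al.* [10] analyzed unbiased resampling schemes under weakly informative observations. We know of no corresponding analysis of clipping, which is biased. How many weights can be clipped when there are $T$ weak observations per unit time?

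One might expect clipping to broaden the approximation, since it flattens the weights. In this regime it narrows it. A very noisy observation gives the largest weights to the particles at one edge of the cloud, and the noise decides which edge. The weight gains average out over time but the clipping losses do not, so the cloud is eroded from both sides.

We determine when this erosion matters, for a scalar observation of a diffusion with bounded drift. Bounding each distortion by $N_c/N$ times the range of the weights, in the manner of [5], suggests the requirement $N_c/N\ll T^{-1/2}$. Under assumption (3) below, we prove that the necessary and sufficient condition for uniform convergence is $N_c/N=o(T^{-1/3})$.

The main tool is an estimate of the particle mass near the edge of the cloud (Lemma 2), which builds on the classical log-convexity property of the heat flow (cf. [11]). The change of measure and the telescoping decomposition that we use are standard [1], [2]. The erosion resembles branching Brownian motion with removal of extreme particles [12], [13]. There the removal rate is prescribed, while here it is the quantity to be found.

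Section II specifies the model and the algorithm. Section III states and proves the main result, Section IV applies it to a random walk, and Section V concludes.

## II. Background

### A. A state space model with frequent observations

Let $T$ be a positive integer and $\Delta=1/T$. The state $X_t\in\mathbb R^{d_x}$ has prior $\pi_0=N(0,\mathbf I)$ and, for $t=1,\dots,T$,

$$X_t=X_{t-1}+\Delta\, b(X_{t-1})+\sqrt\Delta\,\Sigma U_t,\qquad Y_t=h(X_t)+V_t/\sqrt\Delta. \tag{1}$$

The $U_t$ and $V_t$ are independent standard Gaussian variables, and $h(x)$ is the first coordinate of $x$. The drift $b$ is measurable with $|b|\le B$. The matrix $\Sigma$ may be singular, but its first row has unit norm. Neither $b$ nor $\Sigma$ depends on $T$. This is the usual discretization of a diffusion observed in white noise over $[0,1]$.

We write $(f,\mu)=\int f\,d\mu$, $Kf(x)=E[f(X_t)|X_{t-1}=x]$ and $\eta_t=Y_t/T$. The likelihood (up to a factor free of $x$) and the unnormalized filter are

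$$g_t(x)=e^{\eta_th(x)-\Delta h(x)^2/2},\qquad (f,\rho_t)=(K(g_tf),\rho_{t-1}),\qquad \rho_0=\pi_0. \tag{2}$$

The marginal likelihood is proportional to $Z_t=(1,\rho_t)$, and the filter is $\pi_t=\rho_t/Z_t$.

### B. Particle filtering with clipped weights

We consider ClipSIR with multinomial resampling at every step, as in Theorem 1 of [4]. Set $\pi_0^N=\pi_0$ and $Z_0^N=1$. Step $t$ consists of three operations.

1) *Resampling and propagation.* Draw $N$ independent points from $\pi_{t-1}^N$ and move each with $K$. Call the results $\bar x_t^{(i)}$.
2) *Clipping.* Let $\breve g_t$ be the minimum of $g_t$ and the $N_c$-th largest of the numbers $g_t(\bar x_t^{(i)})$.
3) *Normalization.* Set
$$\pi_t^N=\frac{\sum_i\breve g_t(\bar x_t^{(i)})\,\delta_{\bar x_t^{(i)}}}{\sum_i\breve g_t(\bar x_t^{(i)})},\qquad Z_t^N=\frac{Z_{t-1}^N}{N}\sum_i\breve g_t(\bar x_t^{(i)}).$$

The choice $N_c=1$ gives SIR. Errors are measured by the distance $d(\mu,\mu')=\sup|(f,\mu)-(f,\mu')|$, the supremum being over 1-Lipschitz functions with $\|f\|_\infty\le1$.

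## III. Clipped weights under frequent observations

### A. Main result

All limits are taken along a sequence of triples $(T,N,N_c)$ such that

$$T\to\infty,\qquad N/T\to\infty,\qquad \log N=O(\log T),\qquad N_c/N\to0. \tag{3}$$

The second condition is natural because each resampling step adds a variance of order $1/N$. The last is the condition of [4]. Define

$$\lambda=T^{1/3}\frac{N_c}{N},\qquad \mathcal E=\max_{t\le T}d(\pi_t^N,\pi_t),\qquad \bar{\mathcal E}=\frac1T\sum_{t=1}^Td(\pi_t^N,\pi_t).$$

Let $\mathbb P$ be the joint law of the observations and the particles. Throughout, $c_T$ denotes a positive deterministic sequence that tends to zero.

*Theorem 1:* Consider the model (1) and assume (3).

(a) If $\lambda\to0$, then $\mathcal E\to0$ and $Z_T^N/Z_T\to1$ in probability.

(b) If $\liminf\lambda>0$, then $\mathbb P(\mathcal E\le c_T)\to0$ for every $c_T$, and $\limsup E_{\mathbb P}[Z_T^N/Z_T]<1$. If $\lambda$ is also bounded, then $\mathbb P(\bar{\mathcal E}\le c_T)\to0$ for every $c_T$.

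(c) If $\lambda\to\infty$, then $E_{\mathbb P}[Z_T^N/Z_T]\to0$. Moreover, for each $\delta\in(0,1)$, with probability tending to one there are a step $t\le\delta T$ and an interval $I$ of length $\delta$ such that
$$\pi_t^N(h\in I)\ge1-\delta\qquad\text{while}\qquad\pi_t(h\in I)\le\delta.$$

*Corollary 1:* Let $N_c=o(N)$ be a function of $N$ alone. Then $\mathcal E\to0$ in probability along every sequence satisfying (3) if, and only if, $N_c=O(N^{2/3})$.

*Proof:* If $N_c=O(N^{2/3})$, then $\lambda=O((T/N)^{1/3})\to0$. Otherwise, take a subsequence along which $N_c^3/N^2\to\infty$ and put $T=\lceil\max\{(N/N_c)^3,\sqrt N\}\rceil$. Then (3) holds and $\lambda\ge1$. ∎

The exponent has an informal explanation. Suppose that the clipped particles fill a layer of width $w$ at the edge of the cloud. Each loses a fraction of order $w\sqrt\Delta$ of its weight per step, and stays in the layer for about $w^2/\Delta$ steps. Erosion and diffusion balance at $w=\Delta^{1/6}$, and the mass lost in $T$ steps is then of order $T(N_c/N)w\sqrt\Delta=\lambda$.

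The proof of Theorem 1 occupies the rest of this section. We use the notation

$$\alpha=N_c/N,\qquad \epsilon=T^{-1/6},\qquad \ell=\log T,\qquad\text{so that}\quad\alpha=\lambda\epsilon^2,\quad\sqrt\Delta=\epsilon^3.$$

Inequalities are asserted for all sufficiently large $T$.

### B. Unnormalized measures

Let $\mathbb Q$ be the law under which the $\eta_t$ are independent $N(0,\Delta)$ variables and the algorithm is run on them. Then $d\mathbb P/d\mathbb Q=Z_T$. Convexity of relative entropy gives

$$E_{\mathbb Q}[Z_T\log Z_T]\le\frac\Delta2\sum_tE[h(X_t)^2]=O(1).$$

Hence the $Z_t$ are uniformly integrable over $t$ and $T$, and events of vanishing $\mathbb Q$-probability have vanishing $\mathbb P$-probability. We work under $\mathbb Q$ from now on. The abbreviation w.h.p. means with probability tending to one.

Let $\mathcal F_t$ be generated by the $\bar x_s^{(i)}$ and $\eta_s$ for $s\le t$, and let $\mathcal G_t$ be generated by the same variables except $\eta_t$. Put $\gamma_0=\pi_0$ and

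$$\mu_t=\frac{Z_{t-1}^N}{N}\sum_i\delta_{\bar x_t^{(i)}},\qquad \gamma_t=\breve g_t\mu_t=Z_t^N\pi_t^N,\qquad \nu_t=(g_t-\breve g_t)\mu_t.$$

The measure removed by clipping up to step $t$ is $\bar\nu_t=\sum_{s\le t}\nu_s$, and its mass is $M_t=(1,\bar\nu_t)$. By construction,

$$E[(f,\mu_t)|\mathcal F_{t-1}]=(Kf,\gamma_{t-1}),\qquad \mathrm{Var}[(f,\mu_t)|\mathcal F_{t-1}]\le \frac{Z_{t-1}^N}{N}(K(f^2),\gamma_{t-1}). \tag{4}$$

Moreover, $\eta_t,\dots,\eta_T$ are independent of $\mathcal G_t$, and

$$E[g_t(x)]=1,\qquad E[g_t(x)g_t(x')]=e^{\Delta h(x)h(x')}. \tag{5}$$

For $f\ge0$ it follows that $E(f,\gamma_t)\le E(f,\mu_t)\le E f(X_t)=E(f,\rho_t)$. Also, $Z_t^N+M_t$ is a martingale of mean one, so

$$E_{\mathbb P}[Z_T^N/Z_T]=E[Z_T^N]=1-E[M_T],\qquad E[M_T]\le1. \tag{6}$$

Let $p_L=\sup_TP(\max_t|X_t|>L)$. Since $b$ is bounded, $p_L\le Ce^{-cL^2}$ for some $C,c>0$. With $u_t(x)=P(\max_{s\ge t}|X_s|>L\,|\,X_t=x)$, the process $(u_t,\gamma_t)+\sum_{s\le t}(u_s,\nu_s)$ is a nonnegative supermartingale. Therefore

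$$\mathbb Q\Big(\max_t\,(\gamma_t+\bar\nu_t)(|x|>L)>\delta\Big)\le p_L/\delta, \tag{7}$$

and the same bound holds for $\rho_t$.

We call a process *equicontinuous* if, for every $c_T$, its largest oscillation over $c_TT$ steps tends to zero in probability.

*Lemma 1:*

(i) The processes $\gamma_t+\bar\nu_t$ and $\rho_t$ are equicontinuous for the distance $d$.

(ii) For every $c_T$, $\max\{d(\gamma_t,\rho_t):t\le T,\ M_t\le c_T\}\to0$ in probability.

(iii) For every $L$, the maxima over $t$ of $Z_t$, $1/\rho_t(h>L)$ and $1/\rho_t(h<-L)$ are bounded in probability.

*Proof:* The total masses are bounded in probability by the maximal inequality. By (7) and the Arzelà–Ascoli theorem, it suffices in (i) and (ii) to consider a single smooth, compactly supported $f$ with $0\le f\le1$.

(i) The increment of $(f,\gamma_t+\bar\nu_t)$ at step $t$ is
$$(Kf-f,\gamma_{t-1})+\big[(f,\mu_t)-(Kf,\gamma_{t-1})\big]+(f(g_t-1),\mu_t).$$
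Multiply it by the indicator of $Z_{t-1}^N\le A$. With probability at least $1-A^{-1}$ this changes no increment. The first term is now $O(\Delta)$, and the other two are martingale differences with fourth moments $O(N^{-2})$ and $O(\Delta^2)$. By Burkholder's inequality, a sum of $n$ consecutive increments has fourth moment $O((n\Delta)^2)$. Kolmogorov's criterion gives the claim. The argument for $\rho_t$ is the same, without the second term.

(ii) Switch clipping off permanently at the first step at which it would bring $M_t$ above $c_T$. This affects neither (4)–(7) nor (i), so we may assume $M_T\le c_T$. By (i), it is then enough to treat a deterministic step $t=t(T)$.

Let $\chi$ be the indicator of $|x|\le L$, and set $\phi_t=f$ and $\phi_{s-1}=K(\chi g_s\phi_s)$. The function $\phi_s$ depends only on $\eta_{s+1},\dots,\eta_t$. By (5), $E\phi_s(x)\le1$ and $E[(\chi g_s\phi_s)(x)^2]\le e^{L^2}$. Telescoping gives
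$$(f,\gamma_t)\ge(\phi_0,\pi_0)+\sum_{s=1}^t\zeta_s-\sum_{s=1}^t(\phi_s,\nu_s),\qquad \zeta_s=(\chi g_s\phi_s,\mu_s)-(\phi_{s-1},\gamma_{s-1}).$$
Given the observations, the $\zeta_s$ are martingale differences, and $E[\zeta_s^2;Z_{s-1}^N\le A]\le A^2e^{L^2}/N$. Since $T/N\to0$, their sum vanishes in probability. The last sum has mean at most $c_T$. Finally, $(f,\rho_t)-(\phi_0,\pi_0)$ is nonnegative with mean at most $p_L$.

As $L$ is arbitrary, the positive part of $(f,\rho_t)-(f,\gamma_t)$ vanishes in probability. It is bounded by $Z_t$, so it also vanishes in mean. So does the negative part, because $E(f,\gamma_t)\le E(f,\rho_t)$.

(iii) The event $H$ that $L<h(X_t)<L+2B+4$ for all $t$ has probability bounded below, uniformly in $T$. By Jensen's inequality,
$$\rho_t(h>L)\ge P(H)\exp\sum_{s=1}^t\Big(\eta_sE[h(X_s)|H]-\tfrac\Delta2E[h(X_s)^2|H]\Big).$$
The exponent is a martingale of bounded variance plus a bounded term. The other tail is symmetric. ∎

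Now fix $A\ge2$. Let $\tau$ be the largest $t\in\{0,\dots,T\}$ such that
$$1/A\le Z_{s-1}^N\le A\quad\text{and}\quad\max_i|h(\bar x_s^{(i)})|\le\ell\qquad\text{for all }1\le s\le t.$$
Note that $\{t\le\tau\}\in\mathcal G_t$. By Markov's inequality and (3), the probability that the second condition ever fails while the first holds is at most $ANTp_\ell\to0$. So w.h.p. either $\tau=T$ or $Z_\tau^N\notin[1/A,A]$. Lemma 1(ii) and (iii) then give, for every $c_T$,

$$\limsup\mathbb Q(\tau<T,\ M_\tau\le c_T)\le\omega(A), \tag{8}$$

where $\omega(A)=\sup_T\mathbb Q(Z_t\notin[2/A,A/2]\text{ for some }t)$ tends to zero as $A\to\infty$.

We next locate the removed mass. W.h.p. $|\eta_t|\le\ell\sqrt\Delta$ for every $t$. Then $g_t=1+o(1)$ uniformly on $\{|h|\le\ell\}$, and in particular $1/2\le g_t\le2$ there. Call a step $t\le\tau$

- *right* if $2\ell\Delta\le\eta_t\le\ell\sqrt\Delta$,
- *left* if $2\ell\Delta\le-\eta_t\le\ell\sqrt\Delta$,
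- *flat* if $|\eta_t|<2\ell\Delta$.

A flat step has probability $O(\ell\sqrt\Delta)$ and removes a mass $O(\ell^2\Delta)$. The total mass removed at flat steps therefore vanishes in mean.

The numbers $h(\bar x_t^{(i)})$ are a.s. distinct. Let $q_t^+$ be the $N_c$-th largest and $q_t^-$ the $N_c$-th smallest. At a right step, the derivative of $g_t$ with respect to $h$ lies in $[\eta_t/4,3\eta_t]$ on $[-\ell,\ell]$. Hence

$$\tfrac14\eta_t\,(h-q_t^+)_+\,\mu_t\le\nu_t\le3\eta_t\,(h-q_t^+)_+\,\mu_t. \tag{9}$$

Left steps are symmetric, since changing the signs of $X_t$ and $Y_t$ preserves the form of (1).

### C. The edge of the particle cloud

The next lemma shows that, at most steps, a thin tail cannot have a large mass just behind it.

*Lemma 2:* There are constants $C_*$ and $C_1$, depending only on $A$, with the following property. Fix $\kappa\in(0,1]$ and let $z=\kappa\epsilon$. Call step $t$ *$D$-regular* if, for every real $a$,

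$$\mu_t(h>a)\le Dz^2\quad\Longrightarrow\quad\big(e^{-(a-h)_+/z},\mu_t\big)\le C_*Dz^2. \tag{10}$$

Then, for large $T$ and all $D\ge1$, the expected number of steps $t\le\tau$ that are not $D$-regular is at most $T(C_1/D+T^{-1/4})$.

*Proof:* Let $J=\lceil\log_2\ell\rceil$ and, for $0\le j\le2J$, put
$$z_j=3^jz,\qquad n_j=\lceil z_j^2T\rceil,\qquad s_j=n_j\Delta,\qquad v_j=2^jDz_j^2=18^jDz^2.$$
For large $T$ we have $z^2\ge1/T$, $z_j\le\ell^4\epsilon$, $z_j^2\le s_j\le2z_j^2$ and $Bs_j\le z_j/4$. Fix $t>n_{2J}$, let $W$ be standard Gaussian, and define
$$S(a)=\mu_t(h>a),\qquad G_j(a)=\int P\big(h(x)+\sqrt{s_j}\,W>a\big)\,\mu_{t-n_j}(dx).$$
We show first that, at most steps $t\le\tau$, the following hold for all $a$ and all $j\le2J$:

$$\begin{aligned}&S(a+z_j/4)\le2A^2\max\{G_j(a),v_j\},\\&S(a-z_j/4)\ge G_j(a)/4\quad\text{whenever }G_j(a)\ge v_j.\end{aligned} \tag{11}$$

*Comparison with the heat flow.* Fix $j$ and let $m=t-n_j$. Call the numbers $v_j,2v_j,4v_j,\dots$ *levels*. For a level $v<Z_{m-1}^N$, let $a_v$ be the $\mathcal G_m$-measurable solution of $G_j(a_v)=v$. For $m\le r\le t$ define
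$$f_r^\pm(x)=P\Big(h(x)+\sqrt{(t-r)\Delta}\,W>a_v\pm B(r-m)\Delta\Big).$$
Then $(f_m^\pm,\mu_m)=v$, $Kf_{r+1}^+\le f_r^+$ and $Kf_{r+1}^-\ge f_r^-$. For either sign, put $w_r=v+(f_r,\mu_r)$ and
$$F_r=\frac{v+(f_rg_r,\mu_r)}{w_r},\qquad F_r'=\frac{w_{r+1}}{v+(Kf_{r+1},\gamma_r)},\qquad m\le r<t.$$
Replace $F_r$ by 1 if $r>\tau$, and $F_r'$ by 1 if $Z_r^N>A$. No replacement occurs on $\{t\le\tau\}$.

By (4) and (5), these factors have conditional mean one, and conditional variances at most $2\Delta\ell^2$ and $A/(Nv)$, respectively. The partial products of $F_m,F_m',F_{m+1},\dots$ thus form a martingale, whose variance is at most $\exp\{n_j(2\Delta\ell^2+A/(Nv))\}-1$. By Doob's inequality and $N\ge T$, they all lie in $[0.9,1.1]$ except with probability at most $Cs_j(\ell^2+1/v)$. Here and below, $C$ depends only on $A$.

Suppose that they do, that $t\le\tau$, and that

$$M_{t-1}-M_{m-1}\le v_j/10. \tag{12}$$

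For the plus sign, $w_{r+1}\le F_r'F_rw_r$, so $w_t\le2.2v$. For the minus sign, $w_{r+1}\ge F_r'(F_rw_r-(1,\nu_r))$. Dividing by the partial products and summing gives $w_t\ge1.8v-0.1v$. Therefore

$$S(a_v+z_j/4)\le1.2v,\qquad S(a_v-z_j/4)\ge0.7v. \tag{13}$$

If (13) holds at all levels below $Z_{m-1}^N$, then (11) follows by monotonicity. For its second line, use the largest level $v\le G_j(a)$. For its first line, use the smallest level $v\ge G_j(a)$; if this level is at least $Z_{m-1}^N$, then $S\le A\le A^2v$ trivially.

There are $O(\ell)$ levels below $A$. Summing over them, the exceptional probability for a given $j$ is at most
$$C(\ell^3s_j+s_j/v_j)\le C'(\ell^{11}\epsilon^2+2^{-j}/D).$$
The number of steps that violate (12) is at most $10n_jM_T/v_j$, and by (6) its mean is at most $20T2^{-j}/D$. Now sum over $j$ and add the first $n_{2J}$ steps. The expected number of steps $t\le\tau$ at which (11) is unavailable is at most $T(C_1/D+T^{-1/4})$.

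*From (11) to regularity.* The function $G_j$ is the Gaussian convolution of a nonnegative function. Hence $G_j(a)e^{a^2/(2s_j)}$ is a two-sided Laplace transform, and is log-convex. This means that

$$G_j(a-k)\,G_j(a+k)\ge e^{-k^2/s_j}\,G_j(a)^2\qquad\text{for all }a,k. \tag{14}$$

Assume (11) and $S(a)\le Dz^2$. Put $y_j=S(a-z_j)/v_j$ and $C_0=12000A^4$. The second line of (11) gives $G_j(a+z_j/4)\le4v_j$. If $y_j\ge C_0$, the first line gives $G_j(a-5z_j/4)\ge y_jv_j/(2A^2)$. Then (14), with $k=3z_j/2$, yields
$$G_j(a-11z_j/4)\ge\frac{y_j^2v_j}{160A^4}\ge v_j.$$
Using the second line of (11) again, $S(a-3z_j)\ge y_j^2v_j/(640A^4)$. Since $v_{j+1}=18v_j$, we have shown that
$$y_j\ge C_0\quad\Longrightarrow\quad y_{j+1}\ge y_j^2/C_0.$$

If $y_j\ge eC_0$ for some $j\le J$, iteration gives $y_{j+J}\ge C_0e^{2^J}\ge C_0T$. This is impossible, because every $y_j$ is at most $A/z^2\le AT$. Thus $S(a-3^jz)\le eC_018^jDz^2$ for all $j\le J$. As $e^{-3^J}\le1/T\le z^2$, we conclude that
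$$\big(e^{-(a-h)_+/z},\mu_t\big)\le S(a-z)+\sum_{j=1}^Je^{-3^{j-1}}S(a-3^jz)+Ae^{-3^J}\le C_*Dz^2.\qquad∎$$

### D. The mass removed by clipping

*Lemma 3:*

(i) If $\lambda$ is bounded, then $M_{t\wedge\tau}$ is equicontinuous. If $\lambda\to0$, then $M_\tau\to0$ in probability.

(ii) If $\liminf\lambda>0$, then for all $\delta,\delta'\in(0,1]$ there is $c>0$ such that
$$\limsup\mathbb Q(\tau\ge\delta T,\ M_\tau<c\lambda)\le\delta'.$$

*Proof:* (i) The flat steps and the first step remove a vanishing mass. By symmetry, we need only consider right steps $t\ge2$. Let $\varphi=e^{h/\epsilon}$ and
$$k_t=\log\frac{(\varphi g_t,\mu_t)}{(\varphi,\gamma_t)}\ge0.$$
Since $K\varphi\le e^{\Delta/\epsilon^2}\varphi$ for large $T$, the process
$$\frac{(\varphi,\gamma_t)}{(\varphi,\gamma_s)}\exp\Big(\sum_{s<r\le t}k_r-\frac{(t-s)\Delta}{\epsilon^2}\Big),\qquad t\ge s,$$
is a nonnegative supermartingale starting at one, for each $s$. By the maximal inequality and a union bound, w.h.p. all these processes stay below $T^2$. Also, w.h.p. the ratio in front is at least $e^{-2\ell/\epsilon}/(4A^2)$ whenever $1\le s\le t\le\tau$. Hence w.h.p.

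$$\alpha\sum_{s<r\le t}k_r\le\lambda\Big(\frac{t-s}{T}+3\ell\epsilon\Big)\qquad\text{for all }1\le s\le t\le\tau. \tag{15}$$

Now put
$$\xi_i=\frac{h(\bar x_t^{(i)})-q_t^+}{\epsilon},\qquad\bar\xi=\frac1{N_c}\sum_i(\xi_i)_+,\qquad\beta_t=\frac1N\sum_i\min\{1,e^{\xi_i}\}\in[\alpha,1],$$
and let $\Gamma=\sum_{\xi_i\ge0}e^{\xi_i}$. Jensen's inequality gives $\Gamma\ge N_ce^{\bar\xi}$, and Chebyshev's sum inequality gives $\sum_i(\xi_i)_+e^{\xi_i}\ge\bar\xi\,\Gamma$.

Consider a right step. If $\bar\xi\ge\log(\beta_t/\alpha)$, then $\sum_ie^{\xi_i}\le\Gamma+N\beta_t\le2\Gamma$, and (9) implies
$$k_t\ge\frac{(\varphi,\nu_t)}{(\varphi g_t,\mu_t)}\ge\frac{\eta_t\epsilon\bar\xi}{16}.$$
Whether or not $\bar\xi\ge\log(\beta_t/\alpha)$, we therefore have

$$(1,\nu_t)\le3A\alpha\eta_t\epsilon\bar\xi\le3A(\theta_t+16\alpha k_t),\qquad\theta_t=\alpha\epsilon|\eta_t|\log(\beta_t/\alpha). \tag{16}$$

To control $\theta_t$, apply Lemma 2 with $\kappa=1$, $a=q_t^+$ and any $D\ge\max\{1,A\lambda\}$. For $t\le\tau$ we have $\mu_t(h>q_t^+)\le A\alpha\le D\epsilon^2$, so $\beta_t/\epsilon^2\le AC_*D$ at every $D$-regular step. Integrating the resulting tail bound, and using $\log(\beta_t/\epsilon^2)\le\ell$, we get
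$$\frac1T\sum_tE\big[\log_+^2(\beta_t/\epsilon^2);\,t\le\tau\big]=O(1).$$
Since $0\le\log(\beta_t/\alpha)\le\log_+(\beta_t/\epsilon^2)+|\log\lambda|$ and $\eta_t$ is independent of $\mathcal G_t$, the variable $\Theta=T\sum_{t\le\tau}\theta_t^2$ satisfies
$$E[\Theta]=O\big(\lambda^2(1+\log^2\lambda)\big).$$
By the Cauchy–Schwarz inequality, the sum of $\theta_t$ over any $n$ steps up to $\tau$ is at most $\sqrt{\Theta n/T}$. Together with (15) and (16), this proves both claims.

(ii) Apply Lemma 2 with
$$D=\frac{\alpha}{3AC_*z^2}=\frac{\lambda}{3AC_*\kappa^2},$$
where $\kappa$ is so small that eventually $D\ge1$ and $C_1/D\le0.03\,\delta\delta'$. Let $t\le\tau$ be $D$-regular and take $a=q_t^++z$. The integral in (10) is at least $\alpha/(eA)$, which exceeds $C_*Dz^2$. Consequently $\mu_t(h>q_t^++z)>Dz^2$. If also $\sqrt\Delta\le\eta_t\le2\sqrt\Delta$, then (9) gives
$$(1,\nu_t)\ge\tfrac14\sqrt\Delta\,z\cdot Dz^2=\frac{\kappa\lambda}{12AC_*T}.$$
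By the law of large numbers, w.h.p. at least $0.13\,\delta T$ of the steps $t\le\delta T$ meet the condition on $\eta_t$. By Markov's inequality, with probability at least $1-\delta'-o(1)$, at most $0.03\,\delta T$ steps $t\le\tau$ are irregular. The claim follows with $c=\delta\kappa/(120AC_*)$. ∎

### E. Proof of Theorem 1

*Part (a).* By Lemma 3(i), $M_\tau\le c_T$ w.h.p. for some $c_T$. Then (8) gives $\limsup\mathbb Q(\tau<T)\le\omega(A)$. As $A$ is arbitrary, $M_T\to0$ in probability. Both claims follow from Lemma 1(ii) and (iii), since $d(\pi_t^N,\pi_t)\le2d(\gamma_t,\rho_t)/Z_t$.

*Part (b).* Combining (8) with Lemma 3(ii) for $\delta=1$, we obtain

$$\limsup\mathbb Q(M_\tau\le c_T)\le\omega(A)\qquad\text{for every }c_T. \tag{17}$$

Choosing $A$ with $\omega(A)<1$ shows that $\liminf E[M_T]>0$. The claim about $Z_T^N$ follows from (6).

Next, let $H_T$ be the event that $d(\pi_t^N,\pi_t)\le c_T$ for all $t\le\tau$, and fix $L>0$. By Lemma 1(iii), outside an event of vanishing probability, $H_T$ implies
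$$\pi_t^N(h>L)\ge\pi_t(h>L+1)-c_T>4\alpha\qquad\text{for all }t\le\tau.$$
Up to step $\tau$ the normalized weights are w.h.p. at most $4/N$, so this forces $q_t^+>L$. In the same way, $q_t^-<-L$. By (9), right and left steps then remove mass only from $\{|h|>L\}$. Since $L$ is arbitrary, (7) shows that $M_\tau\mathbf 1_{H_T}\to0$ in probability. Now (17) yields $\limsup\mathbb Q(H_T)\le\omega(A)$. The event $\{\mathcal E\le c_T\}$ is contained in $H_T$ for every $A$, so its probability vanishes.

Finally, suppose that $\lambda$ is bounded. By Lemmas 1 and 3(i), $\pi_{t\wedge\tau}^N$ and $\pi_t$ are equicontinuous. On $\{\bar{\mathcal E}\le c_T\}$, at most $\sqrt{c_T}\,T$ steps have an error above $\sqrt{c_T}$, and the error at step zero is zero. Outside an event of vanishing probability, this implies $H_T$ for another null sequence. Hence $\mathbb Q(\bar{\mathcal E}\le c_T)\to0$.

*Part (c).* Here $o(1)$ denotes terms that vanish in probability. Lemma 3(ii) and $E[M_T]\le1$ imply that $\tau/T=o(1)$. By Lemma 1(i) and the continuity of the Gaussian distribution function,

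$$(\gamma_t+\bar\nu_t)(h\in I)=\pi_0(h\in I)+o(1) \tag{18}$$

uniformly over $t\le\tau$ and over intervals $I$. The same holds for $\rho_t$. Thus w.h.p. $\pi_\tau(h\in I)\le\delta$ for every interval of length $\delta$.

By (18), $Z_\tau^N\le1+o(1)$, so w.h.p. $Z_\tau^N<1/A\le Z_{\tau-1}^N$. One step changes $Z^N$ by a factor $1+o(1)$. Therefore $Z_\tau^N=A^{-1}+o(1)$ and $M_\tau=1-A^{-1}+o(1)$. Fatou's lemma and (6) give $\limsup E_{\mathbb P}[Z_T^N/Z_T]\le A^{-1}$, and $A$ is arbitrary.

Let $a^+=\min_{1\le t\le\tau}q_t^+$ and $a^-=\max_{1\le t\le\tau}q_t^-$. At a step $t$ attaining the minimum, $\gamma_t(h>a^+)\le2A\alpha\to0$. By (18),
$$\bar\nu_\tau(h>a^+)\ge\bar\nu_t(h>a^+)=\pi_0(h>a^+)+o(1).$$
A second use of (18) gives $\gamma_\tau(h>a^+)=o(1)$. Likewise, $\gamma_\tau(h<a^-)=o(1)$. Right and left steps remove no mass from $\{a^-\le h\le a^+\}$. Hence, uniformly over intervals,
$$\gamma_\tau(h\in I)=\pi_0\big(h\in I\cap[a^-,a^+]\big)+o(1).$$

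Up to $o(1)$, the law of $h$ under $\pi_\tau^N$ is thus the standard Gaussian law conditioned on an interval of probability $A^{-1}+o(1)$. Such an interval either has length at most $\delta$, or lies at distance at least $R$ from the origin, where $R\to\infty$ as $A\to\infty$. In the second case, use
$$P(W>a+\delta)\le e^{-R\delta}P(W>a),\qquad a\ge R.$$
This shows that the conditioned law has mass at least $1-e^{-R\delta}$ within distance $\delta$ of the inner endpoint. Choosing $A$ so that $e^{-R\delta}<\delta$, and taking $t=\tau$, completes the proof. ∎

## IV. Example

Consider a scalar random walk observed at a low signal-to-noise ratio,
$$X_t=X_{t-1}+U_t,\qquad Y_t=X_t+\sigma_yV_t,$$
where $\sigma_y$ is a large integer and $X_0$ is centered Gaussian with variance $\sigma_y$. The Kalman variance stays between $\sigma_y-\frac12$ and $\sigma_y$, and the gain is about $1/\sigma_y$. A horizon of $T=\sigma_y$ steps is therefore one time constant of the optimal filter.

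Dividing $X_t$ and $Y_t$ by $\sqrt{\sigma_y}$ gives (1) with $b=0$. Under (3), ClipSIR converges on the scale of the posterior standard deviation, uniformly over this horizon, exactly when $N_c/N=o(\sigma_y^{-1/3})$. Table I lists the consequences for several clipping rules. All of them satisfy the condition $N_c/N\to0$ of [4]. The entries are deduced from Theorem 1 and are not simulation results.

TABLE I. BEHAVIOR OF CLIPSIR AS $\sigma_y\to\infty$, WITH $N=\lceil\sigma_y^{\,p}\rceil$ AND $p>1$.

| $N_c$ | Converges | Collapses as in Theorem 1(c) |
|---|---|---|
| $1$ (SIR), $\lceil N^{1/3}\rceil$ [4], $\lfloor N^{1/2}\rfloor$ [5] | every $p$ | never |
| $\lceil N^{2/3}\rceil$ | every $p$ | never |
| $\lceil N^{9/10}\rceil$ | $p>10/3$ | $p<10/3$ |
| $\lceil N/\log N\rceil$ | never | every $p$ |

Up to and including the collapse, the normalized weights are w.h.p. all $(1+o(1))/N$. The effective sample size is then $(1-o(1))N$ and gives no warning.

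The same fact suggests a remedy. A variant proposed in [3] transforms the weights only when the effective sample size is low. The proof of part (a), with $N_c=1$, shows that the SIR weights are w.h.p. $(1+o(1))/N$ at all $T$ steps. A trigger set at any fixed fraction of $N$ smaller than one is therefore w.h.p. never activated, and the filter converges whatever the value of $N_c$.

## V. Conclusions

For the model (1), under assumption (3), ClipSIR converges uniformly over the observation interval exactly when $N_c/N=o(T^{-1/3})$. At the critical order its time-averaged error does not vanish. Far above that order, the observed marginal collapses at an early step, and the likelihood estimate becomes a vanishing fraction of the true value. The largest clipping order that is safe at all these observation rates is $N^{2/3}$.

We have not proved that the collapse persists at later times. Nor have we treated vector observations, other resampling schedules, or an observed coordinate with differentiable paths. When $\lambda$ has a positive finite limit, we conjecture that the particle cloud converges to a solution of the filtering equation with two absorbing free boundaries, related to the problem studied in [12].
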